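# A SUBCUBIC ALGORITHM FOR GENERALIZED GRAPH LAPLACIAN LEARNING ON ARBITRARY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning a generalized graph Laplacian (GGL) on $n$ nodes is a log-determinant program with up to $n(n+1)/2$ unknowns. The methods designed for it converge at rates that depend on the data, while general-purpose methods need $\Omega(n^4)$ operations in the dense case. We show that every solvable instance can be solved to accuracy $\epsilon$ in $\tilde O(n^{2.88}+n^{1.99}\sqrt m)$ arithmetic operations, where $m\le n^2$ is the number of unknowns that survive soft-thresholding. The exponent is thus below three for all inputs. The penalty may be zero, and accuracy and conditioning enter only through a polylogarithmic factor. The same bound follows for combinatorial and diagonally dominant Laplacians. The proof lifts an arbitrary GGL to a matrix with one-dimensional structure. This turns each proximal step into a problem on a planar grid, which we solve by long path-following steps.

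***Index Terms***— Graph learning, generalized graph Laplacian, total positivity, domain decomposition, complexity

## 1. INTRODUCTION

A weighted graph describes how the coordinates of a high-dimensional signal depend on one another, and its Laplacian underlies spectral clustering, graph filtering and transform coding. When the graph is unknown, a standard estimator [8, 23] is the following. Given a symmetric data matrix $C$ with positive diagonal, a 0/1 connectivity matrix $A$ and a penalty $\alpha\ge0$, solve

$$
\begin{aligned}
\min_{X\succ0}\quad&\operatorname{tr}(CX)-\log\det X+\alpha\sum_{i\ne j}|X_{ij}|\\
\text{s.t.}\quad&X_{ij}\le0,\ \text{ and }X_{ij}=0\text{ if }A_{ij}=0\qquad(i\neq j).
\end{aligned}\tag{O}
$$

A positive definite matrix with nonpositive off-diagonal entries is called a *generalized graph Laplacian* (GGL). For $\alpha=0$, Problem (O) is Gaussian maximum likelihood estimation under total positivity. We ask how fast it can be solved to high accuracy when nothing is assumed about the data.

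Several algorithms are tailored to (O). Block coordinate descent [8, 23] costs $O(n^4)$ per sweep, and the projected Newton-like method of [1] costs $O(n^3)$ per iteration. Deng and So [5] removed unknowns by soft-thresholding and applied a proximal point algorithm, for which they established linear convergence. Wang, Ying and Palomar [25] split the thresholded problem further along bridges. To our knowledge, none of these methods has an iteration bound that is polylogarithmic in both the accuracy and the conditioning. The combinatorial variant of (O) is a D-optimal design problem. Fast design algorithms depend polynomially on $1/\epsilon$ [2] or have a condition-dependent setup cost [18].

Polylogarithmic dependence is available from general interior point and cutting plane methods [13, 14]. With $m$ unknowns, these work with dense $m\times m$ matrices. For $m=\Theta(n^2)$ they would need $\Omega(n^4)$ operations even if matrices could be multiplied in quadratic time.

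We make two contributions. 1) We solve (O) in $\tilde O(n^{2.88}+n^{1.99}\sqrt m)\le\tilde O(n^{2.99})$ operations on every solvable input (Theorem 3). 2) Because the bound tolerates correlations extremely close to one, it extends to the other two Laplacian classes of [8] (Corollary 1).

The proof builds on several known ideas. The lifting is in the spirit of overlapping Schwarz methods with spectral coarse spaces [24], and it combines spectral embeddings with random partitions as in [16]. Our proximal step is an additive Schwarz step [21]. The square-root bound on path-following is of the type proved in [7]. For grid problems we use nested dissection [11], its low-rank maintenance [6] and lazy updates [17]. These give $n^2$ operations for each of $\sqrt m$ steps, a bound that [6] identifies as a natural barrier. We pass it by sketching many steps at once, as was done for network flows in [10].

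We count real arithmetic operations, including square roots, comparisons and random draws. Logarithms and exponentials are needed only to polylogarithmically many digits. "W.h.p." means with probability at least $1-n^{-c}$ for any prescribed constant $c$. All proofs are in the Appendix.

## 2. THRESHOLDING AND LIFTING TECHNIQUE

Define

$$
c_{ij}=\frac{C_{ij}-\alpha}{\sqrt{C_{ii}C_{jj}}},\qquad E=\{\{i,j\}: i\ne j,\ A_{ij}=1,\ c_{ij}>0\},\qquad \sigma=1-\max_{e\in E}c_e,
$$

with $\sigma=1$ if $E$ is empty. Let $m=n+|E|$. For $y\in\mathbb R^m$, indexed by the nodes and the edges in $E$, let $X(y)$ have diagonal entries $y_i$, entries $-y_e$ on the edges, and zeros elsewhere. Consider

$$
\min_{y\ge0,\ X(y)\succ0}\ f(y)=\ell(y)-\log\det X(y),\qquad \ell(y)=\sum_iy_i-2\sum_{e\in E}c_ey_e.\tag{P}
$$

**Lemma 1** (cf. [5, Thm. 1], [22, Thm. 1]). *Problem (O) has a solution if and only if $\sigma>0$. In that case, after rescaling $X_{ij}$ by $\sqrt{C_{ii}C_{jj}}$, it has the same solution as (P), and the objectives differ by a constant.*

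Fix $\epsilon\in(0,1)$ and put $\Lambda=\log(2n/(\sigma\epsilon))$. Fix also a small absolute constant $\delta>0$. We write $\tilde O$ to hide a constant power of $\Lambda$, and $O^*$ to hide in addition a factor $n^{O(\delta)}$.

The graph $E$ can be dense and need not have small separators. Our main structural result supplies a substitute, by splitting each node into a few copies.

**Definition.** A *$(k,\beta,\rho)$-lifting* of $X\succ0$ consists of the following.

- A map $\pi:\{1,\dots,N\}\to\{1,\dots,n\}$ with at most $k$ preimages per node, and weights $\varphi_p>0$ with $\sum_{\pi(p)=i}\varphi_p^2=1$. Let $J$ be the $N\times n$ matrix whose nonzero entries are $J_{p,\pi(p)}=\varphi_p$, so that $J^TJ=I$.
- A matrix $F$ with $N$ rows. Each column is assigned an interval containing its support, and each index lies in at most $\rho$ of these intervals.

These must satisfy

$$
JX^{-1}J^T\preceq FF^T,\qquad J^TFF^TJ\preceq\beta X^{-1}.\tag{1}
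$$

**Theorem 1.** *Every GGL with condition number $\kappa$ has a lifting with $k,\beta\le\operatorname{polylog}(n\kappa)$ and $\rho\le n^\delta\operatorname{polylog}(n\kappa)$. It can be computed w.h.p. in $n^{2.376}\operatorname{polylog}(n\kappa)$ operations.*

## 3. PROXIMAL PATH-FOLLOWING METHOD

We minimize $\Phi_t(y)=tf(y)-\sum_e\log y_e$ for $t=t_0,2t_0,4t_0,\dots$, until $t\ge2m/\epsilon$. Here $t_0=10^5m/n$, and $e$ runs over all $m$ coordinates. The initial point has $y_i=1$ on nodes and $y_e=1/(2n)$ on edges. Each minimization starts from the previous output and uses Algorithm 1, with Algorithm 2 as its step routine.

### 3.1. The homotopy

Let $G(x)$ be the sum of $-\sum_a\log x_a$ and a convex self-concordant function, and suppose that $G$ has a minimizer. A *tilt* of $G$ is $G$ plus a linear function. The *residual* of $x$ is $\|x\circ\nabla G(x)\|_2$. The divergence

$$D(x,x')=\langle\nabla G(x)-\nabla G(x'),\,x-x'\rangle$$

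is the same for all tilts.

A *step routine of reach $\gamma$* receives a point $x$ and a tilt $G'$. It either returns a point whose residual for $G'$ is at most a tolerance $\eta$, or reports failure. It must succeed when $D(x,\arg\min G')\le4\gamma$. We take $\eta=e^{-C_1\Lambda}$ for a large constant $C_1$. Our routines report failure whenever they exceed their stated operation bounds.

**Algorithm 1** Homotopy with bisection

```
1: Input: G, a point x = x⁰, a step routine of reach γ ≥ 1, an integer q ≥ 1.
2: Set G_τ = G − τ⟨∇G(x⁰), ·⟩. Draw γ′ uniformly from [γ, 2γ].
3: Cut [0,1] at the points 1/2, 1/4, ..., 2^(−q).
4: while an interval remains do
5:     Take the rightmost interval [τ′, τ]. Call the routine on (x, G_τ′).
6:     If it returns x′ with D(x, x′) ≤ γ′, set x = x′ and discard the
       interval. Otherwise bisect the interval.
7: end while; return x.
```

**Lemma 2.** *Let $x(\tau)$ minimize $G_\tau$. Suppose $G(x^0)-\min G\le\Theta$ and $D(x^0,x(0))\le2^q$. There is $T=O(q(1+\sqrt{\Theta/\gamma}))$ such that the following holds outside an event of probability $O(\eta T)$ that depends only on $\gamma'$. As long as the step routine meets its specification, $[\tau',\tau]$ is accepted exactly when $D(x(\tau),x(\tau'))\le\gamma'$. The algorithm then stops within $T$ calls, with residual at most $\eta$.*

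### 3.2. The proximal step

Write a tilt of $\Phi_t$ as $G=t\tilde f-\sum\log y_e$, and lift $X(y^0)$ at the current point $y^0$. Consider the ordered pairs $a=(p,p')$ for which $e(a)=\{\pi(p),\pi(p')\}$ is a single node or an edge of $E$. Set $\chi_a=1$ in the first case and $\chi_a=-2$ in the second. For $z$ indexed by these pairs, let

$$(Sz)_e=\sum_{e(a)=e}z_a,\qquad Z(z)_{pp'}=\frac{\chi_az_a}{\varphi_p\varphi_{p'}},$$

with all other entries of $Z(z)$ equal to zero. With $K=2k^2$, our model of $G(y+Sz)-G(y)$ is

$$
M_y(z)=t\langle\nabla\tilde f(y),Sz\rangle+2t\|F^TZ(z)F\|_F^2-\frac1K\sum_a\log\Big(1+\frac{Kz_a}{y_{e(a)}}\Big).\tag{2}
$$

In the variables $x_a=1+Kz_a/y_{e(a)}$, the function $KM_y$ equals, up to a constant,

$$
\Psi(x)=\tfrac12\|B^Tx\|_2^2+\langle b,x\rangle-\sum_a\log x_a.\tag{3}
$$

Row $(p,p')$ of $B$ is a multiple of the Kronecker product of rows $p$ and $p'$ of $F$. So the rows of $B$ are indexed by distinct points of an $N\times N$ grid. Each column is supported in a rectangle, and each grid point lies in at most $\rho^2$ of these rectangles. When $N=\tilde O(n)$ and $\rho=O^*(1)$, we call (3) a *grid problem*.

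**Algorithm 2** Proximal step routine

```
1: Input: y = y⁰ and a tilt G of Φ_t.
2: Compute a lifting of X(y⁰).
3: repeat O((K + β²)Λ) times
4:     Minimize (3) by Algorithm 1, starting from x = 1, with Algorithm 3
       as step routine and tolerance η². Set y = y + Sz.
5: Return y if its residual is at most η. Otherwise report failure.
```

### 3.3. Long steps for grid problems

Set $\gamma=n^{0.022}$ and $\theta=n^{-0.09}$. We maintain a reference vector $\bar x$ such that the current point satisfies $|\log(x_a/\bar x_a)|\le\theta$ for all $a$. The update rule is given in Appendix E. Put

$$\bar B=\operatorname{diag}(\bar x)B,\qquad \bar b=\bar x\circ b,\qquad\Pi=(I+\bar B\bar B^T)^{-1},\qquad R=2\Pi-I,$$

and measure $x$ in units of $\bar x$. Note that $\|R\|\le1$.

Substitute $\zeta=x-1/x$. The inverse map is $x=\psi^+(\zeta)=(\zeta+\sqrt{\zeta^2+4})/2$, the smoothing function used in [5]. Let $h(\zeta)=\sqrt{\zeta^2+4}-2$, applied entrywise, so that $x+1/x=h(\zeta)+2$. The optimality condition $\bar B\bar B^Tx+\bar b=1/x$ becomes the Peaceman–Rachford equation

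$$
\zeta=\mathcal T(\zeta):=R\,(h(\zeta)+2)-2\Pi\bar b.\tag{4}
$$

Since $h$ is quadratic near zero, only the few coordinates that move far contribute much to it. We find them with an $\ell_2$ heavy-hitter sketch [15]. This is a random matrix $\Omega$ with $\tilde O(\theta^{-2})$ rows. For each fixed $w$, one recovers from $\Omega w$, w.h.p. and in time $\tilde O(\theta^{-2})$, a sparse vector within $\theta\|w\|_2/2$ of $w$ in every entry.

**Lemma 3.** *For a grid problem, after $O^*(n^{2.376})$ preprocessing, one can*

1. *multiply a vector by $\Pi$ in $O^*(n^2)$ operations;*
2. *change $\mu$ entries of $\bar x$ in $O^*(n^2+n^{1.88}\sqrt\mu+n^{1.26}\mu)$ operations;*
3. *compute any column of $\Omega\Pi$ in $O^*(n^{1.26})$ operations.*

Decoding the columns in item 3 gives access to a matrix $\tilde R$ with $\tilde O(\theta^{-2})$ nonzeros per column and $|\tilde R-R|\le\theta$ entrywise.

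**Algorithm 3** Sketched step routine

```
1: Input: x and a tilt of Ψ. Set ζ = x − 1/x, v = 𝒯(ζ) − ζ, ξ = 0.
2: repeat O(γ² log n) times
3:     Let ũ keep only the entries of v + R̃ξ of modulus above 2θ(1 + ‖ξ‖₁).
       Set ξ = h(ũ).
4: Set x′ = ψ⁺(ζ + v + Rξ).
5: Temporarily multiply x̄_a by x′_a wherever |log x′_a| > 1/2. In the new
   units, set ζ = x′ − 1/x′, replace ζ by 𝒯(ζ) O(Λ) times, and set
   x′ = Π(h(ζ) + 2 − b̄).
6: Restore x̄. Return x′, in the original units, if it is positive and its
   residual is within tolerance. Otherwise report failure.
```

## 4. CONVERGENCE ANALYSIS

We bound the cost of the inner loop, then of the proximal step, then of the whole method.

**Theorem 2.** *Suppose a grid problem has a minimizer $x^*$, with $\Psi(\mathbf 1)-\Psi(x^*)\le\Theta=\tilde O(n)$ and $D(\mathbf 1,x^*)\le2^{\tilde O(1)}$. Then Algorithms 1 and 3 reach residual $\eta^2$ w.h.p. in $O^*(n^{2.376}+n^{1.989}\sqrt\Theta)$ operations.*

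**Lemma 4.** *Let $t_0\le t\le e^{O(\Lambda)}$. Suppose the entries of $y^0$ and the eigenvalues of $X(y^0)$ lie between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$. Then Algorithm 2 is w.h.p. a step routine of reach $m/n$, and it costs $O^*(n^{2.376}+n^{1.989}\sqrt{m/n})$.*

**Theorem 3.** *For every $C$, $A$ and $\alpha\ge0$ for which (O) has a solution, one can compute w.h.p. a feasible point whose objective value is within $\epsilon$ of the optimum, using*

$$
O\Big(\big(n^{2.88}+n^{1.99}\sqrt m\,\big)\log^{O(1)}\frac{2n}{\sigma\epsilon}\Big)
$$

*arithmetic operations. All implied constants are absolute.*

For $\epsilon\le1/4$, self-concordance turns this into the relative bound $\|X^{*-1/2}(X-X^*)X^{*-1/2}\|_F\le2\sqrt\epsilon$, where $X^*$ is the solution. Whenever thresholding leaves $m\le n^{1.78}$ unknowns, the cost is $\tilde O(n^{2.88})$.

The *combinatorial* Laplacian problem of [8], on a connected graph $E$ with costs $d_e>0$, is

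$$
\min_{w\ge0}\ \sum_{e\in E}d_ew_e-\log\det\nolimits_\perp L(w).\tag{5}
$$

Here $L(w)$ is the Laplacian with weights $w$, and $\det_\perp$ is the determinant on $\mathbf 1^\perp$. By the matrix-tree theorem, the *diagonally dominant* problem of [8] is (5) with one extra node.

**Corollary 1.** *Both problems can be solved to accuracy $\epsilon$ within the bound of Theorem 3, with $\sigma$ replaced by $\min_ed_e/\max_ed_e$.*

## 5. CONCLUSION

All three standard Laplacian learning problems can be solved to high accuracy in subcubic time, with no assumption on the graph or the penalty and with only polylogarithmic dependence on the conditioning. This is a complexity result, and we report no experiments. It uses exact arithmetic and fast matrix multiplication, its polylogarithmic factor is large, and its exponents have not been optimized. A practical and numerically stable version of the lifting is a natural next goal.

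## APPENDIX: PROOFS

We use standard properties of self-concordant functions [20, Ch. 5]. Products, inverses and Cholesky factors of order $s$ cost $O(s^{2.376})$ [4]. Multiplying an $s\times s$ matrix by an $s\times\mu$ matrix costs $O(s^{2+\delta})$ if $\mu\le s^{0.29}$ [3]. By convexity of the rectangular exponent [19], for all $\mu\le s$ it costs

$$O\big(s^{2+\delta}+s^{1.88+\delta}\sqrt\mu\big).\tag{6}$$

### A. Proof of Lemma 1

After rescaling, the objective of (O) is $\operatorname{tr}X+2\sum_{i<j}c_{ij}X_{ij}-\log\det X$ plus a constant. If $c_{ij}\ge1$ on an allowed edge, it is unbounded below along $I+s(e_i-e_j)(e_i-e_j)^T$.

Otherwise, $\mathbf 1^TX(y)\mathbf 1>0$ gives

$$\ell(y)\ge\sigma\operatorname{tr}X(y),\tag{7}$$

so (P) has a minimizer $X^*$. The inverse of a GGL is entrywise nonnegative. Hence the derivative $2((X^{*-1})_{ij}-c_{ij})$ with respect to each weight removed by thresholding is nonnegative, and $X^*$ solves (O). ∎

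### B. Proof of Theorem 1

Call a GGL $L$ *dominant* if $s=L\mathbf 1\ge0$. With $w_{ij}=-L_{ij}$ for $i\ne j$,

$$u^TLu=\sum_{i<j}w_{ij}(u_i-u_j)^2+\sum_is_iu_i^2.$$

Dominance is preserved by principal submatrices, Schur complements and the addition of nonnegative diagonal matrices. For a matrix $g$ with rows $g_i$, let $\Gamma(g)$ be the diagonal matrix with entries $\sum_{j\neq i}w_{ij}|g_i-g_j|^2$. In this appendix "polylog" means $\operatorname{polylog}(n\kappa)$.

**Lemma 5.** *Let $L$ be dominant, let $\nu\ge0$ be diagonal, and let the rows of $\xi$ have norm at most one. Then $g=(L+\nu)^{-1}\nu\xi$ satisfies $\Gamma(g)\preceq3(L+\nu)$.*

*Proof.* Put $M=L+\nu$. The matrix $M^{-1}\nu$ is nonnegative with row sums at most one, so $|g_i|\le1$. Let $v_i=3-|g_i|^2\in[2,3]$. Using $Mg=\nu\xi$,

$$(Mv)_i=\Gamma(g)_{ii}-2\nu_i\langle g_i,\xi_i\rangle+(s_i+\nu_i)(v_i+2|g_i|^2)\ge\Gamma(g)_{ii}.$$

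Thus $\Gamma(g)_{ii}\le3(Mv)_i/v_i$. The classical ground-state identity finishes the proof:

$$u^TMu-\sum_i\frac{(Mv)_i}{v_i}u_i^2=\sum_{i<j}w_{ij}v_iv_j\Big(\frac{u_i}{v_i}-\frac{u_j}{v_j}\Big)^2\ge0.\qquad∎$$

**Lemma 6.** *Let $L$ be dominant, of order $n'\le n$ and condition number $(n\kappa)^{O(1)}$, and let $r\ge1$. With polylog products and inversions of order $n'$, one can compute $g$ such that:*

*(a) every set of nodes with diameter at most $1/4$ in the distance $|g_i-g_j|$ has at most $\max\{8n'/r,4r\}$ elements;*

*(b) $\Gamma(g)\preceq\operatorname{polylog}\cdot L$ on a subspace of codimension at most $r\cdot\operatorname{polylog}$.*

*Proof.* Scale $L$ to have spectrum in $[1,\kappa']$, with $\kappa'=(n\kappa)^{O(1)}$. Let $H=\lceil\log_22n\rceil+1$ and $\epsilon_0=1/(256H)$. Choose an even $p=O(\log^2n)$ with $n(1+\epsilon_0)^{1-p}\le\epsilon_0$.

We keep a set $U$ of live nodes, initially all of them, with diagonal indicator $I_U$. At the start of stage $l=0,1,\dots$, set $q=(1+\frac1{2p})^l$ and freeze $\nu_l=qI_U$. During the stage, for the current $U$, let

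$$W=q\,[(L+\nu_l)^{-1}]_{UU}.$$

Then $q(W^{-1}-I)$ is a Schur complement of $L+\nu_l-qI_U$, so it is dominant and $0\prec W\preceq I$. While $\omega=\operatorname{tr}W^p>r$, perform the following round.

*A round.* Let $b_i$ be the rows of $W^{p/2}$, so $|b_i|\le1$ and $\sum|b_i|^2=\omega$. By dyadic pigeonholing, there is $\tau\ge\omega/(2n')$ such that $Y=\{i:\tau\le|b_i|^2<2\tau\}$ has $\sum_Y|b_i|^2\ge\omega/(2H)$. Let $\xi_i$ be the projection of $b_i/\sqrt\tau$ onto the unit ball, with $\xi_i=0$ outside $U$. Record $g'=(L+\nu_l)^{-1}\nu_l\xi$, which equals $W\xi$ on $U$. Then delete from $U$ every $i\in Y$ with $|g'_i-\xi_i|\le1/4$.

The output $g$ is the concatenation of all recorded matrices $g'$.

*Number of rounds.* Projection onto the ball does not increase a dominant quadratic form, and $(I-W)^2\preceq W^{-1}-I$. Hence, before the deletion,

$$\sum_{i\in U}|g_i'-\xi_i|^2\le\tau^{-1}\operatorname{tr}\big(W^p(W^{-1}-I)\big)\le2\epsilon_0\omega/\tau.$$

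The last step splits the eigenvalues of $W$ at $1/(1+\epsilon_0)$. So at most $32\epsilon_0\omega/\tau$ nodes of $Y$ survive, and the deleted nodes have $\sum|b_i|^2\ge\omega/(4H)$.

The next $W$ is a principal submatrix of the present one. By Jensen's inequality, the trace of its $p$-th power is at most the sum of the surviving diagonal entries $(W^p)_{ii}=|b_i|^2$. Thus $\omega$ shrinks by the factor $1-1/(4H)$, and a stage has $O(\log^2n)$ rounds.

At the end of a stage, at most $4r$ eigenvalues of $W$ exceed $1-1/p$. We stop after the first stage with $q\ge p\kappa'$. There $W\succeq\frac q{q+\kappa'}I\succ(1-1/p)I$, so at most $4r$ nodes remain live. The number of stages is polylog.

*Proof of (a).* Suppose the set contains a deleted node. Let $i$ be the first one deleted, and consider that round. Every $j$ in the set is then live, and $\langle g'_j,\xi_i\rangle\ge1/2$ because $|\xi_i|=1$. On the other hand,

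$$\sum_{j\in U}\langle g_j',\xi_i\rangle^2\le\sum_{j\in U}\langle\xi_j,\xi_i\rangle^2\le\tau^{-1}\|W^p\|\le2n'/r.$$

So the set has at most $8n'/r$ elements. A set with no deleted node has at most $4r$.

*Proof of (b).* The eigenvalues of $W$ are the nonzero generalized eigenvalues of the pair $(qI_U,L+\nu_l)$. So the end of stage $l$ gives

$$\nu_{l+1}\preceq\big(1+\tfrac1{2p}\big)\big(1-\tfrac1p\big)(L+\nu_l)\preceq\big(1-\tfrac1{2p}\big)(L+\nu_l)$$

on a subspace of codimension at most $4r$. Since $\nu_0\preceq L$, induction yields $\nu_l\preceq(2p-1)L$ on the intersection of these subspaces. Now sum Lemma 5 over all rounds. ∎

**A partition of unity.** Every metric on at most $n$ points admits a random partition, sampled in nearly quadratic time, with the following properties [9]. The parts have diameter at most $1/4$. Each point is, with probability at least $1/2$, at distance at least $r_0=1/O(\log n)$ from the complement of its part.

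Draw $k_0=O(\log n)$ such partitions for the distance of Lemma 6. For each part $P$ of each partition, set $\psi_P(i)=\min\{1,\operatorname{dist}(i,P^c)/r_0\}$. The map $i\mapsto\psi(i)=(\psi_P(i))_P$ is $\sqrt{2k_0}/r_0$-Lipschitz, and w.h.p. $|\psi(i)|\ge1$ for all $i$. So $\phi=\psi/|\psi|$ has the same Lipschitz bound, and each $\phi(i)$ has at most $k_0$ nonzero coordinates.

Put $L'=L+\Gamma(\phi)$. By Lemma 6(b), $L'\preceq\beta_1L$ on a subspace of codimension $r_1$, where $\beta_1$ and $r_1/r$ are polylog. Since $\Gamma(\phi)_{ii}\le2L_{ii}$, the condition number grows by a factor of at most 3.

**The coarse part.** Factor $L^{-1}=ZZ^T$ and $L'=Z'Z'^T$. The $(r_1+1)$-st singular value of $Z'^TZ$ is at most $\sqrt{\beta_1}$. With $O(\log n)$ multiplications, randomized subspace iteration [12, §§9–10] finds w.h.p. a matrix $V$ with $O(r_1)$ orthonormal columns such that $\|Z'^TZ(I-VV^T)\|$ is at most twice that singular value. Then $F_0=ZV$ satisfies

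$$F_0F_0^T\preceq L^{-1}\preceq F_0F_0^T+4\beta_1L'^{-1}.\tag{8}$$

**The local parts.** Let $L_P$ be the principal submatrix of $L'$ on the support of $\phi_P$. Let $L_\oplus=\bigoplus_PL_P$ and $J_1u=(\phi_P\circ u)_P$. The IMS localization formula, which follows by expanding squares, gives

$$(J_1u)^TL_\oplus J_1u=u^TL'u+\sum_{i<j}w_{ij}|\phi(i)-\phi(j)|^2u_iu_j\le2u^TL'u.$$

Conversely, let $u=J_1^T\mathbf u$, so that $u_i=\langle\phi(i),\mathbf u_i\rangle$. Then $u_i^2\le|\mathbf u_i|^2$ and

$$(u_i-u_j)^2\le2|\mathbf u_i-\mathbf u_j|^2+2|\phi(i)-\phi(j)|^2|\mathbf u_j|^2.$$

Summing gives $u^TL'u\le3\mathbf u^TL_\oplus\mathbf u$. A matrix and its transpose have the same norm, so these two bounds yield

$$J_1L'^{-1}J_1^T\preceq2L_\oplus^{-1},\qquad J_1^TL_\oplus^{-1}J_1\preceq3L'^{-1}\preceq3L^{-1}.\tag{9}$$

**The recursion.** Take $r=\max\{64,\lceil n^\delta\rceil\}$. A block of order at most $4r$ is lifted by $J=I$ and a Cholesky factor of its inverse. For a larger block, recursively lift each $L_P$ by $(J_P,F_P)$, with constant $\beta'$ in (1). List their copies consecutively, and set

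$$J=\Big(\bigoplus_PJ_P\Big)J_1,\qquad F=\Big[\,JF_0,\ \ \sqrt{8\beta_1}\bigoplus_PF_P\,\Big].$$

The columns of $JF_0$ are assigned the whole interval of copies. By (8) and (9), condition (1) holds with $\beta=1+24\beta_1\beta'$.

By Lemma 6(a) the depth is $O(1/\delta)$. Each level multiplies $k$ by $k_0$ and adds $O(r_1)$ to $\rho$. The block orders on each level sum to at most $kn$. This gives the stated parameters and cost for dominant matrices.

Finally, for a general GGL $X$, let $v=X^{-1}\mathbf 1$. Then $1/\lambda_{\max}(X)\le v_i\le\sqrt n/\lambda_{\min}(X)$. The matrix $\operatorname{diag}(v)X\operatorname{diag}(v)$ is dominant, with condition number at most $n\kappa^3$. Lift it and multiply row $p$ of $F$ by $v_{\pi(p)}$. ∎

### C. Proof of Lemma 2

The point $x(\tau)$ exists because $G_\tau=(1-\tau)G_0+\tau G_1$ and both functions have compact sublevel sets. Put $a=\nabla G(x^0)$, so that $\nabla G(x(\tau))=\tau a$. For $I=[\tau',\tau]$, write

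$$D(I)=D(x(\tau),x(\tau'))=|I|\,\langle a,x(\tau)-x(\tau')\rangle.$$

Thus $D(I)/|I|$ is nonnegative and additive, and $D([0,2^{-q}])\le1$. Convexity gives $G(x(\tau))-G(x(\tau'))\ge\tau'D(I)/|I|\ge0$, so $D([\tau,2\tau])\le\Theta$.

The $2^j$ dyadic subintervals of $[\tau,2\tau]$ at depth $j$ therefore have total divergence at most $2^{-j}\Theta$. At most $\min\{2^j,2^{-j}\Theta/\gamma\}$ of them have $D(I)>\gamma$. Summing over $j$, the family $\mathcal I$ generated by bisecting exactly the intervals with $D(I)>\gamma$ has size $T=O(q(1+\sqrt{\Theta/\gamma}))$.

It remains to account for inexactness. Self-concordance of $G$ and of its conjugate bounds both $\|x-z\|_x$ and $\|\nabla G(x)-\nabla G(z)\|_x^*$ by $1+D(x,z)$. The residual bounds the Newton decrement. So a computed point $\hat x$ is within $O(\eta)$ of $x=x(\tau)$ in the local norm, and

$$D(\hat x,z)-D(x,z)=\langle\nabla G(\hat x)-\nabla G(x),\hat x-z\rangle+\langle\nabla G(x)-\nabla G(z),\hat x-x\rangle$$

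has modulus $O(\eta)(1+D(x,z))$. Applying this at both endpoints, the computed divergence is $D(I)\pm O(\eta)(1+D(I))$.

In particular, a failure of the routine implies $D(I)>\gamma'$. Every decision is therefore as claimed, unless $|D(I)-\gamma'|=O(\eta\gamma)$ for some $I\in\mathcal I$. That event has probability $O(\eta T)$. ∎

### D. Proof of Lemma 3

We have $\Pi=I-\bar BH^{-1}\bar B^T$ with $H=I+\bar B^T\bar B$. Pad $N$ to a power of two and subdivide the grid by a quadtree.

The *front* of a square consists of the columns whose rectangles meet it but lie in none of its children. Each such rectangle meets the border of a child, or the square is a single point. So a square of side $s$ has a front of size $O(s\rho^2)$.

Working upwards, assemble a matrix on each front by summing the children's Schur complements. At a grid point, use the outer product of its row of $\bar B$ instead. Add the identity on the columns whose rectangles lie inside the square, and eliminate those columns. Store the assembled matrix, the inverse of its pivot block, and the Schur complement.

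This is block Gaussian elimination of $H$. It costs $\sum_s(N/s)^2O^*(s^{2.376})=O^*(n^{2.376})$. A forward and a backward pass cost $O^*(n^2)$, which proves item 1.

**Updates.** Suppose an assembled matrix $M$, with pivot block $M_{11}$, changes by $U\Delta U^T$. By the Woodbury identity, its Schur complement changes by

$$\tilde U\,\Delta(I+U_1^TM_{11}^{-1}U_1\Delta)^{-1}\,\tilde U^T,\qquad\tilde U=U_2-M_{21}M_{11}^{-1}U_1,$$

and $M_{11}^{-1}$ changes by a matrix of no larger rank. So a square containing $\mu'$ changed points receives a factored update of rank at most $\mu'$. If $\mu'$ exceeds the size of the front, recompute the square instead. By (6), either case costs $O^*(s^2+s^{1.88}\sqrt{\mu'})$. On one level, $\sum\sqrt{\mu'}\le(N/s)\sqrt\mu$. The total is $O^*(n^2+n^{1.88}\sqrt\mu)$.

**The sketch.** Treat $\bar B^T\Omega^T$ as a block of $\tilde O(n^{0.18})$ right-hand sides, to which each grid point contributes one term. Store its forward elimination on every front, at an initial cost of $O^*(n^{2.18})$.

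Let $s_0=n^{0.63}$, and note that $n^{0.18}\le s_0^{0.29}$. Processing a square of side $s$, forward or backward, therefore costs $O^*(\max\{s,s_0\}^2)$. After an update, redo the forward pass on the squares that contain a changed point, and the backward pass on all squares of side at least $s_0$. This costs $O^*(\mu s_0^2+n^2)$, which proves item 2.

To obtain column $a$ of $\Omega\Pi$, continue the backward pass through the $O(\log N)$ smaller squares containing $a$. This costs $O^*(s_0^2)$, which proves item 3. ∎

### E. Proof of Theorem 2

Here and in Appendix F we assume that $n$ is large and $\Lambda\le n$. Otherwise $n=\tilde O(1)$, and replacing the step routine by the damped Newton method costs $\tilde O(1)$.

**Algorithm 3 has reach $\gamma$.** Work in units of $\bar x$. Let $x^*$ minimize the given tilt, and suppose $D(x,x^*)\le4\gamma$. Put $\varrho=x^*/x$ and $d=\varrho+1/\varrho-2$, so that $\sum_ad_a\le4\gamma$.

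Let $u^*=\zeta^*-\zeta$, where $\zeta^*=x^*-1/x^*$. Since $|\log x_a|\le\theta$, we have $|u_a^*|\le2|\varrho_a-1/\varrho_a|=2\sqrt{d_a(d_a+4)}$. As $h(u)\le\min\{u^2/4,|u|\}$,

$$\|u^*\|_2=O(\gamma),\qquad\|h(4u^*)\|_1=O(\gamma).$$

Also $\|\zeta\|_\infty=O(\theta)$ and $0<h''\le1/2$. So (4) gives

$$\|u^*-v-Rh(u^*)\|_2=O(\theta\gamma).\tag{10}$$

Set $u^0=\tilde u^0=0$, $\xi^j=h(\tilde u^j)$ and $u^{j+1}=v+R\xi^j$. The loop computes $\tilde u^{j+1}$ without forming $u^{j+1}$. With $\vartheta_j=\theta(1+\|\xi^j\|_1)$, the thresholding rule guarantees, entrywise,

$$|\tilde u^{j+1}|\le2|u^{j+1}|,\qquad|\tilde u^{j+1}-u^{j+1}|\le3\vartheta_j.$$

Let $r_j=\|u^j-u^*\|_2$ and $r_{-1}=0$. Convexity of $h$ and the bound $|h'(u)|\le|u|/2$ give

$$\|\xi^j\|_1=O(\gamma+r_j^2),\qquad\|h(\tilde u^{j+1})-h(u^{j+1})\|_2\le3\vartheta_j\|u^{j+1}\|_2.$$

Fix $\bar r_0=\Theta(\gamma)$ with $r_0\le\bar r_0$. On $[-2\bar r_0,2\bar r_0]$ we have $|h'|\le1-c_0/\gamma^2$ for a constant $c_0>0$. By (10), whenever $r_j\le\bar r_0$,

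$$r_{j+1}\le(1-c_0/\gamma^2)\,r_j+O\big(\theta\gamma(\gamma+r_{j-1}^2)\big).\tag{11}$$

We claim that, for a large constant $C_2$,

$$r_j\le\bar r_j:=\max\big\{\bar r_0(1-c_0/(2\gamma^2))^j,\ C_2\theta\gamma^4\big\}.$$

Inductively, the last term of (11) is $O(\theta\gamma^2(1+\bar r_j))$. Since $\theta\gamma^4=n^{-0.002}$, this is at most $c_0\bar r_j/(2\gamma^2)$, which proves the claim.

So the loop ends with $r_j=o(1)$. The function $\log\psi^+$ is $\frac12$-Lipschitz, so line 4 gives $\|\log x'-\log x^*\|_2=o(1)$.

Line 5 changes $O(\gamma)$ entries of $\bar x$, because each of them has $d_a=\Omega(1)$. In the new units, $|\log x_a^*|\le1$ and $\|\zeta-\zeta^*\|_2\le1$. On this ball $|h'|\le0.9$, so each application of $\mathcal T$ contracts the error by that factor. The final $x'$ satisfies $\bar B\bar B^Tx'+\bar b=h(\zeta)+2-x'$. Hence $x'$ and $\bar B\bar B^Tx'+\bar b$ are within $2\|\zeta-\zeta^*\|_2$ of $x^*$ and $1/x^*$, respectively. The residual is therefore $O(\|\zeta-\zeta^*\|_2)\le\eta^2$.

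**Cost of a call.** Each $\tilde u^j$ has $O(\gamma^2/\theta^2)$ nonzeros, and $v$ has at most that many entries of modulus above $2\theta$. The loop therefore uses $\tilde O(n^{0.27})$ column queries and $\tilde O(n)$ further operations. The rest of the call uses $\tilde O(1)$ products with $\Pi$ and two updates of size $O(\gamma)$. By Lemma 3, a call costs $O^*(n^2)$. By Lemma 2, there are at most $T=\tilde O(1+\sqrt{\Theta/\gamma})$ calls.

**Maintaining $\bar x$.** Let $\lambda^j$ be the entrywise logarithm of the $j$-th accepted point, rounded to a randomly shifted lattice of mesh $\theta/(4N)$. Since $\log^2\varrho\le\varrho+1/\varrho-2$, we have $\|\lambda^j-\lambda^{j-1}\|_2=O(\sqrt\gamma)$.

Start with $\log\bar x=\lambda^0$ and use the dyadic rule of [17]. After step $j$, for each $i$ such that $2^i$ divides $j$, reset $\log\bar x_a=\lambda_a^j$ wherever

$$|\lambda_a^j-\lambda_a^{j-2^i}|\ge\frac{\theta}{4(1+\log_2T)}.$$

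The time since the last reset of a coordinate splits into at most $2(1+\log_2T)$ dyadic intervals, none of which triggered a reset. So $|\log(x_a/\bar x_a)|\le\theta$ always holds.

Rule $i$ resets $\tilde O(4^i\gamma/\theta^2)$ entries once every $2^i$ steps. If $\mu_j$ entries are reset after step $j$, then

$$\sum_j\sqrt{\mu_j}=\tilde O(T\sqrt\gamma/\theta)=\tilde O(Tn^{0.101}),\qquad\sum_j\mu_j=\tilde O(T^2\gamma/\theta^2)=\tilde O(Tn^{0.691}).$$

By Lemma 3, all updates cost $O^*(Tn^2)$. Adding the preprocessing gives the stated bound.

**Reusing the sketch.** Define an ideal run in which every point is the exact minimizer $x(\tau)$. Its reference vectors depend on $\gamma'$ and the lattice shift, but not on $\Omega$. So w.h.p. the decoder is correct on every column of every matrix $\Pi$ of the ideal run.

Computed points are within $O(\eta^2)$ of the exact ones in logarithmic coordinates. Over the random shift, they round to the same lattice points except with probability $n^{O(1)}\eta^2$. By Lemma 2 and induction on the calls, the actual run accepts the same intervals and has the same reference vectors as the ideal run. The temporary changes in line 5 involve no decoding. ∎

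### F. Proofs of Lemma 4 and Theorem 3

**Proof of Lemma 4.** Let $y^*$ minimize $G$, and suppose $D(y^0,y^*)\le4m/n$. Then $G(y^0)-G(y^*)\le4m/n$. Put $X_0=X(y^0)$ and $\|d\|=\|X_0^{-1/2}X(d)X_0^{-1/2}\|_F$.

Let $\mathcal S=\{y:G(y)\le G(y^*)+5m/n\}$. On $\mathcal S$, the Bregman divergence of $\tilde f$ from $y^*$ is at most $5m/(nt)\le5\cdot10^{-5}$. By self-concordance, $\mathcal S$ lies in the ball $\|y-y^0\|\le1/10$. On the ball of radius $1/2$, the Hessian form of $\tilde f$ lies between $\frac49\|\cdot\|^2$ and $4\|\cdot\|^2$.

*The model is an upper bound.* The symmetric part of $J^TZ(z)J$ is $X(Sz)$. So the first inequality of (1) gives $\|Sz\|\le\|F^TZ(z)F\|_F$. Each coordinate $e$ has at most $K$ pairs, so $(y+Sz)_e/y_e$ is the average of $K$ numbers: its values $x_a$, padded with ones. Jensen's inequality now gives

$$G(y+Sz)\le G(y)+M_y(z),\tag{12}$$

provided both points lie in the ball of radius $1/2$.

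This proviso is automatic if $y\in\mathcal S$ and $G(y)+M_y(z)\le G(y^*)+5m/n$. Indeed, $M_y$ is convex with $M_y(0)=0$. So the segment from $y$ to $y+Sz$ stays in $\mathcal S$ for as long as it stays in the ball, and it can never reach the boundary.

It follows that $M_y\ge-5m/n$ for $y\in\mathcal S$. The minimum is attained, because $0<x_a\le K(y+Sz)_{e(a)}/y_{e(a)}$ bounds the set where $M_y\le0$.

*The model makes progress.* Let $d=y^*-y$ and $w_a=\varphi_p^2\varphi_{p'}^2/|\chi_a|$. The $w_a$ sum to one over each coordinate $e$. Put $z_a=w_ad_{e(a)}$. Then $Sz=d$ and $Z(z)=JX(d)J^T$, so the second inequality of (1) gives $\|F^TZ(z)F\|_F\le\beta\|d\|$.

Let $\lambda=\min\{1/K,1/(9\beta^2)\}$. Concavity gives $\log(1+K\lambda w_ad_e/y_e)\ge K\lambda w_a\log(y_e^*/y_e)$. Strong convexity gives $\langle\nabla\tilde f(y),d\rangle\le\tilde f(y^*)-\tilde f(y)-\frac29\|d\|^2$. Hence

$$M_y(\lambda z)\le\lambda\big(G(y^*)-G(y)\big)+t\big(2\lambda^2\beta^2-\tfrac29\lambda\big)\|d\|^2\le\lambda\big(G(y^*)-G(y)\big).$$

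An inner residual of $\eta^2$ means an error of at most $\eta^4$ in $M_y$. By (12), each iteration multiplies the gap $G(y)-G(y^*)$ by at most $1-\lambda$ and adds at most $\eta^4$. So the iterates stay in $\mathcal S$, and after $O(\Lambda/\lambda)$ iterations the gap is at most $2\eta^4/\lambda$.

On $\mathcal S$, the residual is at most $e^{O(\Lambda)}$ times the Newton decrement. The decrement is now $O(\eta^2/\sqrt\lambda)$, so the residual is at most $\eta$ when $C_1$ is large.

*Theorem 2 applies.* We may take $\Theta=5Km/n$. The minimizer $x^*$ of (3) satisfies

$$\Psi(\mathbf 1)-\Psi(x^*)=\tfrac12\|B^T(x^*-\mathbf 1)\|_2^2+\sum_a\big(1/x_a^*-1+\log x_a^*\big)\le\Theta.$$

So $1/x_a^*=O(\Theta)$, and one iteration decreases each $y_e$ by a factor of at most $O(\Theta)$. Thus $y_e\ge2^{-\tilde O(1)}$ throughout, and $x_a^*\le Ke^{O(\Lambda)}/y_{e(a)}\le2^{\tilde O(1)}$. Consequently

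$$D(\mathbf 1,x^*)=\|B^T(x^*-\mathbf 1)\|_2^2+\sum_a(x_a^*+1/x_a^*-2)\le2^{\tilde O(1)}.$$

Theorems 1 and 2 now give the cost. ∎

**Proof of Theorem 3.** We first bound all points near the paths. Let $\tilde f=\tilde\ell-\log\det X(\cdot)$, where the linear function $\tilde\ell$ has coefficients of modulus at most $\kappa$ and satisfies $\tilde\ell(y)\ge\operatorname{tr}X(y)/\kappa$ on the feasible set. Let $t\ge t_0$, and let $y$ have residual at most $1/2$ for $t\tilde f-\sum\log y_e$.

Then $ty_e\nabla_e\tilde f(y)\in[\frac12,\frac32]$ for all $e$. Also $\langle\nabla\tilde f(y),y\rangle=\tilde\ell(y)-n$. With convexity, these give

$$\nabla\tilde f(y)>0,\qquad\tilde\ell(y)\le2n,\qquad\tilde f(y)-\min\tilde f\le2m/t.\tag{13}$$

The first inequality implies $(X(y)^{-1})_{ii}\le\kappa$, and hence $\nabla_e\tilde f(y)\le3\kappa$. So

$$\frac1{n\kappa}I\preceq X(y)\preceq2n\kappa I,\qquad y_e\ge\frac1{6t\kappa}.\tag{14}$$

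By (7), this applies to $\ell$ with $\kappa=2/\sigma$. Thus each homotopy starts at a point $\hat y$ whose entries and eigenvalues lie in $e^{\pm O(\Lambda)}$. Its tilts have $\tilde\ell=(1-\tau)\ell+\tau\ell_1$, where

$$\ell_1(y)=\operatorname{tr}\big(X(\hat y)^{-1}X(y)\big)+\sum_e\frac{y_e}{t\hat y_e}.$$

These satisfy the hypotheses above with $\kappa=e^{O(\Lambda)}$. So Lemma 4 applies at every accepted point, and we may take $q=O(\Lambda)$ in Lemma 2.

The initial gap for $\Phi_{t_0}$ is $O(m\Lambda)$, by (14) and $t_0n=O(m)$. When $t$ doubles, (13) gives

$$\Phi_{2t}(\hat y)-\min\Phi_{2t}\le\big(\Phi_t(\hat y)-\min\Phi_t\big)+t\big(f(\hat y)-\min f\big)\le1+2m.$$

There are $O(\Lambda)$ values of $t$, and the reach is $m/n$. By Lemma 2, Algorithm 2 is called $\tilde O(\sqrt n)$ times. By Lemma 4, the total cost is $O^*(n^{2.876}+n^{1.989}\sqrt m)$, which is within the stated bound for small $\delta$. By (13), the last point is $\epsilon$-optimal. A union bound over the $n^{O(1)}$ random events completes the proof. ∎

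### G. Proof of Corollary 1

Scale the costs so that $\max d_e=1$. Let $g$ be the objective of (5) and $w^*$ a minimizer. Put

$$\varsigma=\frac{\epsilon^2\min_ed_e}{128\,n^{10}},\qquad c_e=1-\varsigma d_e/2,\qquad g_0=1+\log n+(n-1)\log\varsigma.$$

Then $\sigma=\varsigma\min_ed_e/2$ and $\ell(y)=\mathbf 1^TX(y)\mathbf 1+\varsigma\sum_Ed_ey_e$. Evaluating $f$ at the matrix $L(w^*/\varsigma)+I/n$ shows that $\min f\le g(w^*)+g_0$.

Solve (P) to accuracy $\epsilon/2$. Let $y$ be the output, $y_E$ its edge part, and $X=X(y)=L(y_E)+\operatorname{diag}(X\mathbf 1)$. By (7) and (13),

$$\|X\mathbf 1\|_2^2\le\lambda_{\max}(X)\,\mathbf 1^TX\mathbf 1\le4n^2/\sigma.$$

For an edge $\{i,j\}$, the inequality $\nabla f(y)>0$ gives $(e_i-e_j)^TX^{-1}(e_i-e_j)\le\varsigma$. Equivalently, $X\succeq(e_i-e_j)(e_i-e_j)^T/\varsigma$. Averaging over a spanning tree gives $X\succeq I/(n^3\varsigma)$ on $\mathbf 1^\perp$. By the choice of $\varsigma$, it follows that $L(y_E)\succeq(1-\frac\epsilon{4n})X$ on $\mathbf 1^\perp$.

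Let $s=\mathbf 1^TX\mathbf 1$. Fischer's inequality gives $\det X\le(s/n)\det_\perp X$, and $s-\log s\ge1$. Therefore $f(y)\ge g(\varsigma y_E)+g_0-\epsilon/2$, and $w=\varsigma y_E$ satisfies $g(w)\le g(w^*)+\epsilon$. ∎
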